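# A SHORT PROOF OF THE SAMET–ZEMEL THEOREM ON THE CORE OF LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

Consider an LP-game in which the program of every coalition has a finite optimum. Samet and Zemel proved that the core of its $r$-refinement equals the set of dual payoffs if and only if certain cones, generated by the coalitions that a dual payoff pays exactly their worth, cover a neighborhood of the grand coalition. We give a short proof of this theorem by perturbing the objective of the linear program whose optimal set is the core. The same argument shows that the refined cores reach the dual set in finitely many steps exactly when that set is defined by finitely many linear inequalities with integer coefficients and real right-hand sides.

**1. Introduction.** When several owners of resources share a linear technology, there are two natural ways to divide the value of their joint output. They may choose a division that no coalition can improve upon, that is, a point of the core. Or they may pay for each resource at its shadow price, which gives a *dual payoff*. Owen [5] showed that dual payoffs lie in the core, and that the core shrinks to the set of dual payoffs as the players are split into smaller ones, in the manner of the limit theorem of Debreu and Scarf [2]. He also showed that a finite refinement suffices if the shadow prices are unique. Samet and Zemel [6, Theorem 2] then determined exactly when a given refinement suffices. Their theorem is the subject of this note.

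The proof in [6] works with the value function of the production problem. Sufficiency of the condition is derived from the concavity of this function and a description of the dual set as its superdifferential. For necessity, two families of cones are attached to the extreme points of the dual set. A ray that avoids the first family is located within the second, two cones are separated, and the separating functional is rescaled to construct a core allocation that is not a dual payoff.

Our proof needs none of these steps. The core is the optimal set of a linear program, and each cone in the theorem consists of the objectives for which a given payoff is optimal in that program. Necessity then holds because a small change of objective cannot make a nonoptimal vertex optimal. Sufficiency holds because a core allocation outside the dual set becomes better than every dual payoff after an arbitrarily small change of objective.

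The ingredients are classical. The view of the core as an optimal set is due to Bondareva [1] and Shapley [8]. The stability of optimal sets under small perturbations is well known; see Mangasarian and Meyer [4]. When the dual set is a single point, our argument amounts to Mangasarian's criterion [3] that a solution of a linear program is unique exactly when it survives all small perturbations of the objective. The closest antecedent for LP-games is Theorem 3 of [6]. It gives a different criterion for the unrefined game, by comparing superdifferentials with the help of a theorem of Shapley and Shubik [9], and the program used there is the dual of ours for $r=1$. What we add is the direct route from these ideas to the cone condition for every $r$. None of the results just mentioned is assumed below.

We fix notation in §2 and prove the theorem in §3. In §4, which is not needed for that proof, we apply the same method to finite convergence and recover the three corollaries of [6].

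**2. Definitions and preliminaries.** The players are $1,\dots,n$. We write $t^S\in R^n$ for the indicator vector of a coalition $S$, and put $e=(1,\dots,1)$. The data of the game are a real $m\times p$ matrix $A$, a vector $c\in R^p$, and a real $m\times n$ matrix $B$ whose columns are the endowments of the players. For $t\in R^n_+$ let

$$P(t):\qquad F(t)=\max\{cy \mid Ay\leqslant Bt\}.$$

The worth of $S$ is $F(t^S)$. As in [6], our only assumption is that $P(t^S)$ is feasible and bounded for every coalition $S$.

Besides the duality theorem of linear programming, we use two textbook facts about polyhedra, that is, solution sets of finite systems of weak linear inequalities [7].

(a) A nonempty polyhedron containing no line has finitely many vertices, and every linear function bounded below on it attains its minimum at one of them.

(b) A linear image of a polyhedron is a polyhedron.

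Let $W=\{w\in R^m_+\mid wA=c\}$ be the dual feasible set, which does not depend on $t$. It is nonempty because $P(e)$ has an optimum. Each $P(t)$ with $t\geqslant0$ is feasible, as one sees by combining feasible solutions of the individual players with weights $t_i$. Hence, by duality,

$$F(t)=\min\{wBt\mid w\in W\}\qquad\text{for all } t\in R^n_+. \tag{1}$$

The set of *dual payoffs* is

$$D=\{wB\mid w\in W,\ wBe=F(e)\}.$$

It is nonempty by (1), and it is a polyhedron by (b).

Let $r$ be a positive integer. When each player is split into $r$ equal parts, coalitions are represented by points of the grid $G^r=\{0,1/r,\dots,1\}^n$. Put

$$Q^r=\{x\in R^n\mid xg\geqslant F(g)\text{ for all }g\in G^r\},\qquad C^r=\{x\in Q^r\mid xe=F(e)\}.$$

The set $C^r$ is the *$r$-refinement core* of [6], and $C^1$ is the ordinary core. By (1), $D\subseteq C^r$. Since $G^r$ contains the unit vectors, every coordinate is bounded below on $Q^r$. So, by (a), for each $t\geqslant 0$ the function $x\mapsto xt$ attains its minimum over $Q^r$ at a vertex.

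**3. Coincidence of the refined core and the dual set.** For $u\in Q^r$, let $T_r(u)$ be the set of nonnegative combinations of those $g\in G^r$ that satisfy $ug=F(g)$. For $u\in D$ these are the cones of [6]. Complementary slackness gives them the following meaning.

LEMMA 1. *Let $u\in Q^r$ and $t\in R^n$. Then $t\in T_r(u)$ if and only if $u$ minimizes $xt$ over $x\in Q^r$.*

PROOF. The dual of this minimization is to maximize $\sum_{g\in G^r}\lambda_gF(g)$ subject to $\lambda\geqslant0$ and $\sum_g\lambda_g g=t$. By duality, $u$ is optimal if and only if, for some such $\lambda$, the gap

$$ut-\sum_g\lambda_gF(g)=\sum_g\lambda_g\bigl(ug-F(g)\bigr)$$

is zero. All terms on the right are nonnegative, so the gap is zero exactly when $\lambda$ is supported on points with $ug=F(g)$. Q.E.D.

THEOREM 1 (Samet and Zemel [6, Theorem 2]). *For an LP-game as in §2 and any positive integer $r$, we have $C^r=D$ if and only if $\bigcup_{u\in D}T_r(u)$ contains a neighborhood of $e$.*

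PROOF. Suppose that $C^r=D$, and fix $d\in D$. Every vertex $v$ of $Q^r$ outside $C^r$ satisfies $ve>de$. There are finitely many such vertices, so all of them satisfy $vt>dt$ for every $t$ in some neighborhood $U\subseteq R^n_+$ of $e$. Given $t\in U$, let $u$ be a vertex that minimizes $xt$ over $Q^r$. Then $ut\leqslant dt$, so $u\in C^r=D$. By Lemma 1, $t\in T_r(u)$. Thus the union contains $U$.

Suppose instead that $C^r\neq D$, and take $x\in C^r\setminus D$. Then $x$ violates one of the inequalities defining the polyhedron $D$, so there is a vector $z$ with $xz<uz$ for all $u\in D$. Since $xe=F(e)=ue$,

$$x(e+\varepsilon z)<u(e+\varepsilon z)\qquad\text{for all }u\in D\text{ and all }\varepsilon>0.$$

By Lemma 1, none of the points $e+\varepsilon z$ belongs to the union, which therefore contains no neighborhood of $e$. Q.E.D.

REMARK. The proof uses neither the concavity, the homogeneity nor the piecewise linearity of $F$. It remains valid if $G^r$ is replaced by any finite set containing $e$ and the unit vectors, the worths $F(g)$ by any real numbers, and $D$ by any nonempty closed convex subset of the resulting core. The only change is that $z$ is then obtained by strictly separating the point $x$ from $D$.

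**4. Finite convergence of the core.** The two steps of the proof also identify the dual sets that are reached after finitely many refinements. The idea is to choose the perturbation $e+\varepsilon z$ on the grid. Rationality is exploited in a similar way in Corollary 2 of [6].

THEOREM 2. *For an LP-game as in §2, the following are equivalent:*

(i) *$C^r=D$ for some $r$.*

(ii) *$D=\{x\mid xz\geqslant\beta_z\text{ for all }z\in Z\}$ for some finite set $Z$ of integer vectors and some real numbers $\beta_z$.*

(iii) *$C^r=D$ for all sufficiently large $r$.*

PROOF. Clearly (iii) implies (i). Multiplying the constraints of $C^r$ by $r$ shows that (i) implies (ii).

Assume (ii), and fix $d\in D$. The finitely many vertices $w$ of $W$ with $wBe>F(e)=de$ satisfy $wBt>dt\geqslant F(t)$ throughout some neighborhood $U\subseteq R^n_+$ of $e$. For $t\in U$, a vertex attaining the minimum in (1) is therefore optimal for $e$ as well. Hence for each $t\in U$ there is $u\in D$ with $F(t)=ut$.

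Choose an integer $k$ such that $z\leqslant ke$ for all $z\in Z$. For all sufficiently large $r$, the points

$$g_z=e+(z-ke)/r,\qquad z\in Z,$$

lie in $G^r\cap U$. Fix such an $r$, and let $x\in C^r$ and $z\in Z$. Take $u\in D$ with $F(g_z)=ug_z$. Then $xg_z\geqslant ug_z$ and $xe=ue$, so $xz\geqslant uz\geqslant\beta_z$. As this holds for every $z\in Z$, we have $x\in D$. Q.E.D.

COROLLARY 1 ([6, Corollaries 1–3]). *For an LP-game as in §2, $C^r=D$ for all sufficiently large $r$ if $D$ is a single point, if $A$, $B$ and $c$ are rational, or if $n=2$.*

PROOF. We verify (ii) in each case. A single point is defined by upper and lower bounds on its coordinates. If the data are rational, so are the vertices of $W$, and hence so is $F(e)$. Fourier–Motzkin elimination of $w$ from the definition of $D$ then yields a finite rational system, in which we clear denominators. If $n=2$, then $D$ is a closed convex subset of the line $x_1+x_2=F(e)$, and is defined by this equation together with bounds on $x_1$. Q.E.D.

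**References**

[1] Bondareva, O. N. (1963). Some Applications of Linear Programming Methods to the Theory of Cooperative Games (in Russian). *Problemy Kibernet.* **10** 119–139.

[2] Debreu, G. and Scarf, H. (1963). A Limit Theorem on the Core of an Economy. *Internat. Econom. Rev.* **4** 235–246.

[3] Mangasarian, O. L. (1979). Uniqueness of Solution in Linear Programming. *Linear Algebra Appl.* **25** 151–162.

[4] ——— and Meyer, R. R. (1979). Nonlinear Perturbation of Linear Programs. *SIAM J. Control Optim.* **17** 745–752.

[5] Owen, G. (1975). On the Core of Linear Production Games. *Math. Programming* **9** 358–370.

[6] Samet, D. and Zemel, E. (1984). On the Core and Dual Set of Linear Programming Games. *Math. Oper. Res.* **9** 309–316.

[7] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

[8] Shapley, L. S. (1967). On Balanced Sets and Cores. *Naval Res. Logist. Quart.* **14** 453–460.

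[9] ——— and Shubik, M. (1975). Competitive Outcomes in the Cores of Market Games. R-1692-NSF, The Rand Corporation.
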